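\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}

\title{Sampling Bounded-Degree Weighted Graphs\\ with Fixed Degrees and Comparable Strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural null model for a weighted network is the uniform distribution over graphs that match both the degree and the strength (total incident weight) of every vertex. Fosdick, Larremore, Nishimura and Ugander left open how to randomize a network under both constraints. We determine the complexity of sampling this model for simple graphs with positive integer weights, under three assumptions: degrees are bounded and at least $\delta\ge3$, strengths are within a constant factor of one another, and a constant fraction of the strengths exceed the largest mean edge weight at any vertex by a fixed margin. The answer depends on the largest strength $R$. On $n$ vertices, almost uniform sampling and approximate counting take polynomial time when $R\le n^{(\delta-1)^2-\varepsilon}$. At $R\approx n^{(\delta-1)^2+\varepsilon}$ there is no polynomial-time sampler unless $\mathrm{NP}=\mathrm{RP}$. The cause is a phase transition: past the threshold, a regular instance with equal strengths shatters into complete bipartite graphs. If bipartite components are excluded from the graph space, sampling under the same assumptions takes time polynomial in $n$ and $\log R$ for every $R\ge n$.
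\end{abstract}

\section{Introduction}

To decide whether a feature of a weighted network is surprising, one usually wants to control for two quantities at each vertex: how many edges it has, and how much weight they carry. In their study of configuration models, Fosdick, Larremore, Nishimura and Ugander \cite[Section 3.3]{flnu} observe that a double edge swap cannot in general preserve both. They pose the construction of such a null model as an open problem.

We give a polynomial-time sampler for a class of sparse instances, and we locate the point at which sampling in this class becomes intractable. That point is set by the unit in which weights are recorded. The unit is therefore one more choice of graph space, alongside those catalogued in \cite{flnu}, that can change the null model completely.

\subsection{Basic definitions}

A \emph{weighted graph} is a simple graph on $n$ labeled vertices with a positive integer weight on each edge. The \emph{strength} of a vertex is the sum of the weights of its edges. Let $\Omega(k,s)$ be the set of weighted graphs with degrees $k_v$ and strengths $s_v$. We call $R=\max_v s_v$ the \emph{resolution}. Throughout, fix integers $3\le\delta\le\Delta$ and a rational $\varepsilon\in(0,1/2]$.

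\begin{definition}[Tame instance]
An instance $(k,s)$ is \underline{tame} if $\sum k_v$ and $\sum s_v$ are even, every vertex has $\delta\le k_v\le\Delta$ and $s_v\ge\varepsilon R$, and at least $\varepsilon n$ vertices $u$ satisfy $s_u\ge\max_v(s_v/k_v)+\varepsilon R$.
\end{definition}

The last condition holds, for example, whenever $\varepsilon n$ strengths exceed $(1/3+\varepsilon)R$. The strengths need not be random, and they may all be distinct.

\subsection{A brief history of weighted null models}

Each constraint on its own is now understood. Fu, Qin and Wang \cite{fqw} prove rapid mixing of the swap chain for all bipartite degree sequences, and a recent preprint \cite{oai1} treats all simple graphs. Fixing only the strengths of a bipartite graph gives a contingency table, for which \cite{oai2} gives a polynomial-time sampler.

The uniform distribution on $\Omega(k,s)$ is called the weighted configuration model in \cite{voitalov}. It is commonly replaced by a relaxation. The enhanced configuration model \cite{ecm} matches both sequences in expectation. Scott and Gandy \cite{sg} keep strengths exact and let degrees vary in a window. Recent Monte Carlo procedures preserve both sequences exactly \cite{gm,west}. We know of no earlier method with a polynomial bound on the time needed to approach the uniform distribution when the weights are unbounded.

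\subsection{Results}

\begin{theorem}\label{main}
Fix $A\ge1$. There is a randomized algorithm, running in time polynomial in $n$ and $\log R$, that does the following for every tame instance with $n$ sufficiently large and $\Omega(k,s)\neq\emptyset$.
\begin{itemize}
\item[(i)] If $R\le n^{(\delta-1)^2-\varepsilon}$, it samples from $\Omega(k,s)$ within total variation distance $n^{-A}$ of uniform. With probability $1-n^{-A}$ it also estimates $|\Omega(k,s)|$ within a factor $1\pm n^{-A}$.
\item[(ii)] For every $R\ge n$, it does the same for the members of $\Omega(k,s)$ that have no bipartite component.
\end{itemize}
\end{theorem}

\begin{theorem}\label{hard}
Let $2\delta$ divide $n$, let all degrees equal $\delta$, and put $R_0=\lceil n^{(\delta-1)^2+\varepsilon}\rceil$.
\begin{itemize}
\item[(i)] If all strengths equal $R_0$, then with probability $1-o(1)$ every component of a uniform member of $\Omega(k,s)$ is a copy of $K_{\delta,\delta}$.
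\item[(ii)] Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within total variation distance $1/2$ of uniform for all such tame instances with $|s_v-R_0|\le n$.
\end{itemize}
\end{theorem}

In contrast to Theorem~\ref{hard}(i), the proof of Theorem~\ref{main} shows that for $n\le R\le n^{(\delta-1)^2-\varepsilon}$ only $o(n)$ vertices typically lie in bipartite components. The constants in Theorem~\ref{main}, including the exponent of the running time, depend on $\Delta,\varepsilon,A$ and come partly from a compactness argument. We do not claim that the algorithm is practical.

{\bf Organization.} Section~\ref{s:gauss} writes the number of weighted graphs as a Gaussian integral and finds where the integral concentrates. Section~\ref{s:low} samples at resolutions up to about $n/\log n$. Section~\ref{s:high} reduces higher resolutions to that case, and Section~\ref{s:hard} proves Theorem~\ref{hard}. Several ideas are adapted from elsewhere: integral representations for counting tables \cite{blsy}, gridding the few non-concave directions of a density \cite{klr}, linearity testing \cite{blr}, and rounding with rejection \cite{dkm}.

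\section{A Gaussian representation}\label{s:gauss}

\subsection{Models and weighted pairings}

The empirical distributions of the pairs $(k_v,s_v/R)$ in tame instances have compact closure in the weak topology. It therefore suffices to fix a measure $\mu$ in this closure and treat the tame instances in some neighborhood of $\mu$. Finitely many neighborhoods then cover all instances, and the finite data for each are built into the algorithm. Constants $c,C>0$ may change from line to line, and may depend on $\mu$ and on parameters fixed earlier. Real numbers are computed to polynomially many bits.

Let $s^*$ be the largest second coordinate in the support of $\mu$, and put
\[
\cR=\{(k,s):3\le k\le\Delta,\ \varepsilon/2\le s\le\min(1,k(s^*-\varepsilon/2))\}.
\]
In a tame instance near $\mu$, fewer than $\varepsilon n$ vertices have $s_u/R\ge s^*+\varepsilon/4$. Hence $s_v/(k_vR)\le s^*-3\varepsilon/4$ for all $v$. In particular $\mu$ is supported in $\cR$.

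\begin{definition}[Model]
A \underline{model} at scales $n,N$ is a set $V$ of at most $n$ vertices with degrees in $[3,\Delta]$ and strengths in $[N]=\{1,\dots,N\}$, where $N\le n/(L\log n)$. It is \underline{even} if its degree sum and strength sum are even. Let $\mu_V$ put mass $1/n$ on each point $(k_v,s_v/N)$. The model is \underline{close} if all these points lie in $\cR$, $\mu_V$ is sufficiently near $\mu$, and $N$ is sufficiently large.
\end{definition}

The constant $L\ge1$ is fixed in Section~\ref{s:low}. For models, $o(1)$ refers to the limit $\mu_V\to\mu$, $N\to\infty$.

Give $k_v$ stubs to vertex $v$. A \emph{weighted pairing} is a perfect matching of the stubs with a weight, or \emph{color}, in $[N]$ on each pair, such that the colors of the stubs at $v$ sum to $s_v$. Every weighted graph arises from exactly $\prod k_v!$ weighted pairings.

On $\mathbb R^N$ we use the normalized norm $\|\psi\|^2=N^{-1}\sum\psi_j^2$ and convolution $(f*g)(i)=N^{-1}\sum_jf(j)g(i-j)$, and we identify vectors with step functions on $[0,1]$. For $k\ge2$, Young's inequality gives
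\begin{equation}\label{young}
\|f_1*\cdots*f_k\|_\infty\le\|f_1\|\,\|f_2\|\prod_{i\ge3}\|f_i\|_1\le\prod_i\|f_i\|.
\end{equation}
Let $\psi_1,\dots,\psi_N$ be independent centered Gaussians of variance $N/n$, and define
\[
P_v(\psi)=\psi^{*k_v}(s_v),\qquad Z(V)=\E\prod_{v\in V}P_v(\psi),\qquad I(V)=\E\prod_{v\in V}|P_v(\psi)|.
\]
The $m$th moment of a standard Gaussian counts the perfect matchings of $m$ points. So $Z(V)$ is the number of weighted pairings divided by $\prod_v n^{k_v/2}N^{k_v/2-1}$. We call any count divided by this factor \emph{normalized}.

Let $\nu$ be the probability measure on $\mathbb R^N$ with density proportional to $e^{n\Phi_V}$, where
\[
\Phi_V(\psi)=-\tfrac12\|\psi\|^2+\tfrac1n\sum_v\log|P_v(\psi)|.
\]
By homogeneity, $n\|\psi\|^2$ is chi-squared under $\nu$, with $N+\sum k_v$ degrees of freedom. Together with \eqref{young} this gives, for every model,
\begin{equation}\label{moment}
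I(V)\le C^n,\qquad \E\Big[\|\psi\|^\ell\prod_v|P_v|\Big]\le C^\ell I(V)\quad(0\le\ell\le\Delta n).
\end{equation}

\subsection{The variational problem}

For nonnegative $\phi\in L^2[0,1]$, set
\[
\Phi(\phi)=-\tfrac12\|\phi\|^2+\int\log\phi^{*k}(s)\,d\mu(k,s),\qquad
T\phi(x)=\int\frac{k\,\phi^{*(k-1)}(s-x)}{\phi^{*k}(s)}\,d\mu(k,s).
\]
Let $\Phi^*=\sup\Phi$, which is finite, and let $\cM$ be the set of maximizers. We will not need the maximizer to be unique.

\begin{lemma}\label{var}
(a) Every $\phi\in\cM$ satisfies $\phi=T\phi$. It is continuous, positive on $[0,s^*)$ and zero on $[s^*,1]$.

(b) For close models, $\max\Phi_V=\Phi^*+o(1)$. Every sequence of nonnegative $\psi$ with $\Phi_V(\psi)\ge\Phi^*-o(1)$ has a subsequence converging in $L^2$ to a member of $\cM$. The set $\cM$ is nonempty and compact in the uniform norm.
\end{lemma}

\begin{proof}
(a) Perturbing $\phi$ in nonnegative directions and using Fatou's lemma gives $T\phi\le\phi$ almost everywhere. Scaling $\phi$ gives $\|\phi\|^2=\int k\,d\mu=\langle T\phi,\phi\rangle$. Thus $\phi=T\phi$ almost everywhere. We take the representative $T\phi$, which is lower semicontinuous, so $\mathcal O=\{x>0:\phi(x)>0\}$ is open.

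For $\mu$-almost every point $(k,s)$ of the support, $\phi^{*k}(s)>0$, so $s=x_1+\dots+x_k$ with all $x_i\in\mathcal O$. The formula for $T$ shows that $\phi(x)>0$ whenever $x\ge0$ and $s-x$ is a sum of $k-1$ points of $\mathcal O$. If $(x_i-l_i,x_i+r_i)$ is the component of $\mathcal O$ containing $x_i$, it follows that
\[
r_i\ge\sum_{j\ne i}l_j,\qquad l_i\ge\min\Big(x_i,\sum_{j\ne i}r_j\Big).
\]
The first inequality gives $\sum_{j\ne i}r_j\ge(k-1)l_i>l_i$. The second then forces $l_i=x_i$, and hence $r_i\ge s-x_i$. So $\phi>0$ on $(0,s)$, and then also at $0$. Letting $s\to s^*$ proves positivity. The denominator in $T\phi$ is now continuous and positive on $\cR$, so $\phi$ is continuous. The numerator vanishes for $x\ge s^*$.

(b) Strictly positive continuous functions come arbitrarily near to attaining $\Phi^*$: add a small constant and approximate in $L^2$. Sampling them gives $\max\Phi_V\ge\Phi^*-o(1)$.

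A sequence of near-maximizers $\psi\ge0$ is bounded in $L^2$ by \eqref{young}. Along a subsequence, $\psi\to g$ weakly, and $\psi^2dx$ converges weakly to $\phi^2dx+\rho$ with $\rho$ singular. Cauchy--Schwarz on small intervals gives $g\le\phi$.

The value $\psi*\psi(y)$ is the Hellinger affinity of $\psi^2dx$ and its image under $x\mapsto y-x$. Affinity is upper semicontinuous under weak convergence. By Fubini's theorem, $\rho$ is singular to its image for almost every $y$. Hence $(\psi*\psi-\phi*\phi)_+\to0$ almost everywhere, and in $L^2$ by bounded convergence. Since $k_v\ge3$ and $\phi*\phi$ is uniformly continuous,
\[
P_v(\psi)\le(\phi*\phi*g^{*(k_v-2)})(s_v/N)+o(1)
\]
uniformly in $v$. Therefore
\[
\Phi^*\le\limsup\Phi_V(\psi)\le-\tfrac12\|\phi\|^2-\tfrac12\rho[0,1]+\int\log(\phi*\phi*g^{*(k-2)})(s)\,d\mu\le\Phi(\phi)\le\Phi^*.
\]
Equality holds throughout. So $\rho=0$, $\phi\in\cM$, and $(\phi^{*(k-1)}*(\phi-g))(s)=0$ for $\mu$-almost every $(k,s)$. By (a), $\langle\phi,\phi-g\rangle=\langle T\phi,\phi-g\rangle=0$. Thus $g=\phi$, and the convergence is strong.

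The same argument applied to a sequence in $\cM$ shows that $\cM$ is compact in $L^2$. The denominators in $T$ are then uniformly bounded below near $\cM$. By \eqref{young}, $T$ is Lipschitz there from $L^2$ to the uniform norm, which gives the last claim.
\end{proof}

\subsection{Signs and parities}

The next lemma is a linearity test in the style of \cite{blr}. We use it to control first the signs of $\psi$ and later the parities of the color classes. Call the four functions $j\mapsto\alpha+\beta j$, with $\alpha,\beta\in\F_2$, \emph{affine}.

\begin{lemma}\label{linear}
Fix $\eta>0$. Let $N$ be large, $3\le k\le\Delta$, $W\le N$ and $\eta N\le m\le W/4$. Suppose $f:[W]\to\F_2$ has Hamming distance $d$ from the affine functions. Then each of the two values of $\sum_if(w_i)$ is taken by at least $c_\eta dN^{k-2}$ vectors $w\in[W]^k$ with sum $W+m$.
\end{lemma}

\begin{proof}
Let $X$ count the vectors with the rarer value. Write $D_tf(x)=f(x+t)+f(x)$ on $[W-t]$, and let $e_t$ be the distance of $D_tf$ from the nearest constant $g_t$.

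Fix $t\in[m/2,m]$. For each $y\in[m/2,3m/4]$, at least $e_t$ values of $x$ have $D_tf(x)\ne D_tf(y)$. The remainder $W+m-x-y-t$ lies in $[m/4,W]$, so it has at least $cN^{k-3}$ compositions into $k-2$ parts. For each of them, one of the vectors $(x+t,y,\dots)$ and $(x,y+t,\dots)$ has the rarer value. Hence $e_t\le e:=CX/N^{k-2}$. It remains to show that $d\le Ce$, and we may assume $e<W/30$.

Each $u\le m/3$ is a difference $t-t'$ of two such shifts. We can pass from $x$ to $x+u$ inside $[W]$ through $x+t$ or through $x-t'$, so $e_u\le4e$. Since $12e<W-m$, it follows that $g_{u+1}=g_u+g_1$ in this range. After adding an affine function to $f$, all these $g_u$ vanish. Every $u<W$ is a sum of boundedly many shifts of size at most $m/3$, so $f(x+u)\ne f(x)$ for at most $Ce$ values of $x$. The number of pairs on which $f$ differs is thus at most $CeW$. It is also at least $dW/2$.
\end{proof}

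\subsection{Concentration}

For small $\tau>0$, let $\cB$ be the union of the balls of radius $\tau$ about the points of a finite $\tau/2$-net of $\cM$. (The algorithm uses rational piecewise linear approximations of these points.) On $\cB$ we have $c\le P_v\le C$ for every vertex whose point lies in $\cR$. Let $\chi$ range over the four sign patterns $\pm1$ and $\pm(-1)^j$. The sets $\chi\cB$ are disjoint, because members of $\cM$ are nonnegative, equicontinuous and of norm at least $1$.

\begin{lemma}\label{conc}
For close models, $I(V)=e^{n(\Phi^*+o(1))}$ and $\nu(\bigcup_\chi\chi\cB)\ge1-e^{-cn}$. Moreover
\begin{equation}\label{ratio}
I(V\setminus S)\le C^{|S|}I(V)\qquad\text{for all }S\subseteq V.
\end{equation}
If the model is even, then $Z(V)$, $I(V)$ and $4\,\E[1_{\cB}\prod_vP_v]$ agree within factors $1+O(e^{-cn})$.
\end{lemma}

\begin{proof}
Suppose $\Phi_V(\psi)\ge\Phi^*-o(1)$. Then $|\psi|$ is also a near-maximizer, so $|\psi|\to\phi\in\cM$ along a subsequence. Also $|P_v(\psi)|/P_v(|\psi|)\to1$ for all but $o(n)$ vertices, and we may choose such a vertex with $s_v/N\to s^*$. The terms of one sign in $P_v(\psi)$ have total absolute value $o(1)$. By \eqref{young}, this remains true when $|\psi|$ is replaced by $\phi$ in those terms.

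Fix a small $\eta$ and put $W=s_v-\lceil\eta N\rceil$. Since $\phi$ is bounded below on the colors in $[W]$, only $o(N^{k_v-1})$ of those terms use colors from $[W]$ alone. By Lemma~\ref{linear}, the sign of $\psi$ agrees with some $\chi$ on all but $o(N)$ of these colors. Letting $\eta\to0$ gives $\chi\psi\to\phi$ along a further subsequence.

Thus $\Phi_V\le\Phi^*-c$ outside $\bigcup\chi\cB$. The function $\Phi_V$ is Lipschitz near $\cM$ and is at most $C-\|\psi\|^2/4$ everywhere. Since $N=o(n)$, the Gaussian normalizing constant and the volume of any ball of fixed radius are $e^{o(n)}$. The first two claims follow.

If $|S|/n$ is below a small constant, these claims apply to $V\setminus S$ and give $I(V)\ge\frac12c^{|S|}I(V\setminus S)$. For larger $S$, use \eqref{moment} and $I(V)\ge c^n$. Finally, in an even model $\prod P_v$ is unchanged by each $\chi$ and is positive on $\cB$.
\end{proof}

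\begin{lemma}\label{pointwise}
Fix $\zeta>0$ and let $L$ be large in terms of $\zeta$. For close models and every fixed integer $K\ge1$, the following holds with $\nu$-probability $1-O(n^{-K})$. There is $\phi\in\cM$ with $\|\,|\psi|-\phi\|\le\zeta$ such that fewer than $K$ colors $j$ have $\big||\psi_j|-\phi(j/N)\big|>\zeta$.
\end{lemma}

\begin{proof}
We have $N\,\partial\Phi_V/\partial\psi_j=T_V\psi(j)-\psi_j$, where $T_V$ is the discrete version of $T$. For small $\tau\le\zeta$, Lemma~\ref{var} shows that $T_V\psi$ is uniformly within $\zeta/4$ of $\phi$ on the ball of radius $\tau$ about $\phi$. Specify $K$ coordinates that deviate from $\phi$ by more than $\zeta$, and the directions of their deviations. Moving each by $\zeta/2$ toward $\phi$ stays in the ball, preserves volume, and multiplies the density by at least $e^{K\zeta^2n/(8N)}$. Now sum over the $(2N)^K$ specifications, the finitely many balls and the four patterns $\chi$, using $n/N\ge L\log n$.
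\end{proof}

\section{Sampling at low resolution}\label{s:low}

We first sample $\psi$ and then recover a pairing from it. In this section the accuracy exponent $A$ is an arbitrary constant, and $L$ does not depend on it. We twice use the following standard consequence of path coupling \cite{bd}.

\begin{lemma}\label{birth}
Consider polynomially many objects, each touching between $1$ and $J$ vertices. Let $\lambda$ be a positive weight on a downward closed family of sets of objects. Put $b_x(D)=\lambda(D\cup\{x\})/\lambda(D)$ when $x$ can be added to $D$, and $b_x(D)=0$ otherwise. Suppose $b_x(D)$ is efficiently computable and depends only on the members of $D$ that share a vertex with $x$. Suppose also that $\sum_{x\ni v}b_x(D)\le1/(4J)$ for all $v$ and $D$. Then $\lambda$ can be sampled within distance $e^{-n}$ in polynomial time.
\end{lemma}

\begin{proof}
Add $x$ at rate $b_x(D)$ and delete each present object at rate $1$. This process is reversible for $\lambda$. Two copies that differ in one object lose that disagreement at rate at least $1$, and gain new ones at rate at most $1/2$. So Hamming distance contracts at rate $1/2$.
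\end{proof}

\subsection{Sampling the Gaussian field}

Section~\ref{s:high} will set small components aside, so we allow for this now. Fix $J$. A \emph{block system} assigns activities $z_U\ge0$ to nonempty sets $U$ of at most $J$ vertices with even degree and strength sums, subject to $\sum_{U\ni v}z_U\le n^{-\varepsilon/2}$ for every $v$. For a family $\cU$ of disjoint blocks, put $z(\cU)=\prod_{U\in\cU}z_U$, and write $V\setminus\cU$ for the uncovered vertices. Define
\[
Y=\sum_\cU z(\cU)\,Z(V\setminus\cU).
\]
Families of $m$ blocks have total activity at most $n^{(1-\varepsilon/2)m}/m!$. Hence
\begin{equation}\label{few}
\sum_{|\cU|>n/\sqrt{\log n}}z(\cU)\le e^{-cn\sqrt{\log n}}.
\end{equation}

\begin{lemma}\label{field}
For a close even model with a block system, the following can be done in polynomial time with error $O(n^{-A})$: estimate $Y$ in ratio; sample $\cU$ in proportion to its term in $Y$; and sample $|\psi|$ under the measure $\nu$ of $V\setminus\cU$.
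\end{lemma}

\begin{proof}
By \eqref{few} only families covering $o(n)$ vertices matter, and for these $V\setminus\cU$ is close and even. Lemma~\ref{conc} therefore reduces the task to integrating and sampling $e^{n\Phi_V}\Xi$ on $\cB$, where
\[
\Xi(\psi)=\sum_\cU\prod_{U\in\cU}\frac{z_U}{\prod_{v\in U}P_v(\psi)}.
\]
Given $\psi$, the family $\cU$ is sampled by Lemma~\ref{birth}.

The Koteck\'y--Preiss theorem \cite{kp} states that if complex activities satisfy $\sum_{U\ni v}|\lambda_U|e^{|U|}\le1$ for all $v$, then their partition function has an analytic logarithm of modulus at most $n$. This applies to $\Xi$ for complex $\psi$ within a small constant distance of $\cB$, even after every activity is multiplied by a complex number $u$ with $|u|\le n^{\varepsilon/3}$. By Cauchy's estimate, the $i$th Taylor coefficient of the logarithm in $u$ has modulus at most $n^{1-i\varepsilon/3}$. A truncation of constant order gives an efficiently computable analytic function $F$ with $|F-\log\Xi|\le n^{-A}$ and $F=o(n)$. Cauchy's estimate in $\psi$ shows that the Hessian of $F/n$ has norm $o(1)$.

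Next consider the Hessian of $\frac1n\sum\log P_v$ as an operator on $L^2$. It is Lipschitz in $\psi$ by \eqref{young}. Its Hilbert--Schmidt norm is at most a constant $C$, because the Hessian of $P_v$ has kernel $k_v(k_v-1)\psi^{*(k_v-2)}(s_v-i-j)$ and $k_v\ge3$. Neither bound depends on $\tau$. At the center of a ball of $\cB$, let $\Pi$ project onto the eigenvectors with eigenvalue above $1/4$. Its rank is at most $16C^2$. If $\tau$ is small, then for every $y$ the function
\[
n\Phi_V(\psi)+F(\psi)-Cn\|\Pi\psi-y\|^2
\]
is concave on the ball.

Let $y$ range over a sufficiently large bounded part of a cubic lattice of mesh $n^{-1/2}$ in the range of $\Pi$. There are polynomially many such points, and $\sum_ye^{-Cn\|\Pi\psi-y\|^2}$ lies between two positive constants on the ball. A log-concave function on a ball, whose logarithm has polynomial Lipschitz constant, can be sampled and integrated to inverse polynomial accuracy in polynomial time \cite{ak,lv}. We do this for every ball and every $y$. A rejection step with constant acceptance probability then removes the lattice sum and the overlap of the balls.
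\end{proof}

\subsection{From the field to a pairing}

Take a uniform weighted pairing of a close even model, with $n_j$ stubs of color $j$. Draw $a_j>0$ independently so that $na_j^2/N$ is chi-squared with $n_j+1$ degrees of freedom. The joint density of $a$ and the stub coloring is proportional to
\[
e^{-n\|a\|^2/2}\prod_ja_j^{n_j}\,1[\text{every $n_j$ is even}].
\]
The indicator is an average over sign changes of $a$. So by Lemma~\ref{conc}, the law of $a$ is within $O(e^{-cn})$ of the law of $|\psi|$ under $\nu$. Given $a$, the vertices are independent except for the parity conditions. We enforce these in one way for colors that occur rarely and in another way for the rest.

Fix a small $\eta\le\varepsilon/20$ and put $W=\lfloor(s^*-2\eta)N\rfloor$. Colors in $[W]$ are \emph{common}, and the others are \emph{rare}. Call $v$ an \emph{outlier} if $s_v/N>s^*+\eta$, and a \emph{tester} if $|s_v/N-s^*|\le\eta$. A close model has at most $\eta n$ outliers and at least $c_\eta n$ testers. Next fix $\zeta$ much smaller than the minimum of all $\phi\in\cM$ on $[0,s^*-2\eta]$, and then fix $L$ large.

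\begin{lemma}\label{recover}
Given a sample of $a$, one can produce in polynomial time a weighted pairing whose law is within $O(n^{-A})$ of uniform.
\end{lemma}

\begin{proof}
Discard the rare coordinates of $a$ and set them to zero. Let $D$ be the set of edges with rare colors, and let $w$ be the coloring of the remaining stubs. The joint law $\pi$ of $(a,D,w)$ has density proportional to
\[
e^{-n\|a\|^2/2}(N/n)^{|D|}\prod_{j\le W}a_j^{n_j}\,1[w\text{ even}],
\]
where ``even'' means that every common color occurs an even number of times. It suffices to sample $(D,w)$ given $a$, and then to pair each common color class uniformly. By Lemma~\ref{pointwise} with $K\ge A$, we may assume that $a$ satisfies the conclusion of that lemma on $[W]$.

Let $\tilde\pi$ be the same law without the indicator. Its normalizing constant, on the scale of $Z(V)$, is $2^W\E[1(\psi_1,\dots,\psi_W>0)\prod P_v]\le2^WI(V)$. Hence $\tilde\pi(\text{even})\ge2^{-W-1}$, and so
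\begin{equation}\label{even}
\tilde\pi(\text{even}\mid a)\ge2^{-W}n^{-A}\quad\text{with $\pi$-probability at least }1-2n^{-A}.
\end{equation}

\emph{Rare edges.} Let $k_v'$ and $s_v'$ be the degree and strength that $D$ leaves at $v$. Under $\tilde\pi$ given $a$, the set $D$ has weight
\[
\lambda(D)=(nN)^{-|D|}\prod_va^{*k'_v}(s'_v).
\]
Every rare color exceeds $(s^*-\varepsilon/2)N$, so always $k_v'\ge1$ and $s'_v\le k'_v(s^*-\varepsilon/2)N$. If $v$ can receive another rare edge, then $s'_v>W$ and $k'_v\ge2$. In that case $a^{*k'_v}(s'_v)\ge c$. This constant does not depend on $\eta$, since it only uses the values of $\phi$ on $[0,s^*-\varepsilon/4]$. In particular, the sets of positive weight are downward closed.

Adding an edge of rare color $j$ between $u\ne v$ multiplies $\lambda$ by $g_u(j)g_v(j)/(nN)$, where $g_v(j)=a^{*(k'_v-1)}(s'_v-j)/a^{*k'_v}(s'_v)$. Always $\|g_v\|\le C$. A vertex that is not an outlier carries at most one rare edge. Its function $g_v$ is therefore bounded and supported on at most $3\eta N+1$ colors, so $\|g_v\|\le C\sqrt\eta$. Loops contribute $O(1/n)$. By Cauchy--Schwarz, the birth rates at any vertex sum to at most $C\sqrt\eta$, with $C$ independent of $\eta$. So Lemma~\ref{birth} samples $D$. Given $D$, the colors at different vertices are independent and are sampled by enumeration.

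In the birth and death process, the number of rare edges touching testers is dominated by a Poisson variable whose mean is $C\sqrt\eta$ times the number of testers. So at least half the testers are untouched, except with $\tilde\pi$-probability $e^{-cn}$. Since $\pi\le2^{W+1}\tilde\pi$ and $W=o(n)$, the same holds under $\pi$.

\emph{Parities.} A trial draws $D$ and two conditionally independent colorings $w^0,w^1$ from $\tilde\pi$ given $a$. For $b\in\F_2^V$, let $w^b$ take the colors at $v$ from $w^{b_v}$. Evenness of $w^b$ is a system of $W$ linear equations in $b$. Let its rank be $W-r$. If it is solvable, accept with probability $\min(1,2^rn^{-\Lambda})$, where $\Lambda$ is a constant, and output $(D,w^b)$ for a uniform solution $b$.

For each fixed $b$, the pair $(w^b,w^{1-b})$ has the same law as $(w^0,w^1)$ and the same $r$. So a trial outputs a given even $(D,w)$ with probability
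\begin{equation}\label{trial}
2^Wn^{-\Lambda}\,\tilde\pi(D,w\mid a)\ \E\min(1,n^\Lambda2^{-r}),
\end{equation}
where $r$ is now computed from $w$ and a fresh coloring $w'$.

Here $2^r$ counts the functions $f:[W]\to\F_2$ whose sums over the colors at $v$ agree in $w$ and $w'$ for every $v$. Suppose $f$ has distance $d$ from the affine functions. At an untouched tester, at most $CKN^{k_v-2}$ color vectors use one of the exceptional colors of Lemma~\ref{pointwise}. Each other vector has probability at least $cN^{1-k_v}$. By Lemma~\ref{linear}, the two sums differ there with probability at least $c(d-CK)_+/N$, with $c$ independent of $K$. For large $L$, the function $f$ is thus counted with probability at most $n^{-3(d-CK)_+}$. At most $4n^d$ functions have distance at most $d$. Counting pairs of functions by the larger distance gives
\[
\E\,4^r\le\sum_{d\ge0}32\,n^{2d}n^{-3(d-CK)_+}\le n^{C'K}.
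\]
For large $\Lambda$, the expectation in \eqref{trial} therefore has $\pi$-average $1-O(n^{-A})$. By \eqref{even}, running up to $n^{A+\Lambda+1}$ trials with the same $a$ gives the required sample.
\end{proof}

\subsection{Small subgraphs and simple graphs}

\begin{lemma}\label{subgraph}
In a close model, let $H_1,\dots,H_m$ be connected partial pairings on disjoint vertex sets $S_1,\dots,S_m$. Suppose $H_i$ has $e_i\ge0$ pairs and leaves $\ell_i$ stubs of $S_i$ free. Change the strengths on $S=\bigcup S_i$ arbitrarily within $[N]$. The normalized number of weighted pairings that contain every $H_i$ is at most
\[
I(V)\prod_iC^{|S_i|}n^{-e_i}N^{1[\ell_i\le1]},
\]
where $I(V)$ refers to the original strengths and $C$ depends only on $\mu$. For a single loop the factor $N$ may be omitted. For a model that is not close, the bound holds with $C^n$ in place of $I(V)$.
\end{lemma}

\begin{proof}
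The count equals $\E[\prod_in^{-e_i}Q_i\prod_{v\notin S}P_v]$. Here $Q_i$ is $N^{|S_i|-e_i-\ell_i}$ times the sum, over valid colorings of the pairs and free stubs of $H_i$, of the product of $\psi$ over the free stubs.

Fix the colors of the $e_i-|S_i|+1$ pairs outside a spanning tree. The colors of the free stubs then determine the rest, and they satisfy one linear equation with coefficients $\pm1$. By \eqref{young}, $|Q_i|\le\|\psi\|^{\ell_i}$ when $\ell_i\ge2$. When $\ell_i\le1$ we have $|Q_i|\le N\|\psi\|^{\ell_i}$. A loop with one free stub has $|Q_i|\le N^{-1}\sum_j|\psi_{s_v-2j}|\le\|\psi\|$. Now apply \eqref{moment} and \eqref{ratio}.
\end{proof}

\begin{lemma}\label{simple}
A uniform weighted pairing of a close even model is simple with probability at least $c$.
\end{lemma}

\begin{proof}
By Lemma~\ref{subgraph}, a given loop has probability $O(1/n)$ and a given double edge has probability $O(1/n^2)$. A loop or double edge with only rare colors must lie on outliers, so the expected number of these is $O(\eta)$. By Lemma~\ref{pointwise} with $K=1$, with probability $1-o(1)$ every common color has $a_j\ge c$. A color with bounded $n_j$ would have $a_j=o(1)$ in probability. So for any constant $m_0$, with probability at least $1/2$ the pair $(D,w)$ has three properties: $D$ is simple, every common color has at least $m_0$ stubs, and the conditional expected number of loops and double edges is at most $C$.

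Condition on such a pair, and list the possible loops and double edges as events $E_1,E_2,\dots$. We use a standard switching. To destroy $E_i$, swap each of its common pairs with an oriented pair of the same color $j$, chosen at distance at least $3$ from all vertices used so far. Each swap has at least $n_j-C$ choices. No loop or double edge is created, and the result determines the original pairing and the choices. For large $m_0$ this gives $\Pr(E_i\mid\text{none of }E_1,\dots,E_{i-1})\le2\Pr(E_i)\le1/2$. The probability that no $E_i$ occurs is thus at least $e^{-4C}$.
\end{proof}

Lemmas~\ref{field}, \ref{recover} and \ref{simple}, with $N=R$ and no blocks, prove Theorem~\ref{main}(i) when $R$ lies between a large constant and $n/(L\log n)$. For bounded $R$, exact counting and sampling follow by dynamic programming. Delete one vertex at a time, choosing its edges and their weights, and record how many remaining vertices have each residual degree and strength.

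\section{Sampling at high resolution}\label{s:high}

Now let $R>n/(L\log n)$. Let $q$ be the least odd integer with $q\ge2RL\log n/n$, and put $N=\lceil R/q+\sqrt n\rceil$. Then $L\log n\le n/N\le4L\log n$. Choose integers $t^0_v\equiv s_v\pmod2$ with $|t^0_v-s_v/q|\le1$. Any model on $n-o(n)$ of the vertices with strengths $t^0+O(1)$ is close.

Weightings with the true strengths $s$ are called \emph{fine}. Fine counts are normalized by $\prod_vn^{k_v/2}(qN)^{k_v/2-1}$. We write $Z[t]$ and $I[t]$ for the quantities of Section~\ref{s:gauss} with strengths $t$, and we identify a simple pairing with its graph.

\subsection{Lifting weights on a fixed graph}

Let $G=(V,E)$ be simple, with vertex--edge incidence matrix $B$. Let $\#_G(t)$ count the positive integer solutions of $Bx=t$.

We use the following \emph{rounding fact}. For every real edge vector $x$, one can efficiently find an integer vector $x'$ with $\|x-x'\|_\infty\le2$ such that $(Bx')_v=(Bx)_v$ whenever $(Bx)_v$ is an even integer. To see this, put $x_e/2$ on both copies of $e$ in the bipartite double cover. Round these values by flow integrality, preserving all integer vertex sums, and add the two copies.

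\begin{definition}[Reduction]
A \underline{$\kappa$-reduction} of $G$ is a pair of integer vectors $(t,u)$ with $s=qt+Bu$ and $\|u\|_\infty\le(\kappa+2)q$.
\end{definition}

\begin{lemma}\label{lift}
Suppose $G$ has $b$ bipartite components and a $\kappa$-reduction $(t,u)$, with $\kappa$ an integer. Put $h=\kappa+5$. Then
\[
\#_G(t-hk)\le q^{-(|E|-|V|+b)}\,\#_G(s)\le\#_G(t+hk).
\]
\end{lemma}

\begin{proof}
The integer kernel $\mathcal L$ of $B$ has rank $|E|-|V|+b$. For $z\in\mathcal L$, rounding $z/q$ gives a representative of $z+q\mathcal L$ with entries at most $2q$ in absolute value. Reducing coordinates modulo $q$ in a fixed lattice basis before rounding makes this a computable function $\rho$ of the class. The map
\begin{equation}\label{liftmap}
(x,z)\mapsto w=u+qx+\rho(z)
\end{equation}
is a bijection from $\{x\in\mathbb Z^E:Bx=t\}\times\mathcal L/q\mathcal L$ to $\{w\in\mathbb Z^E:Bw=s\}$. If $x-h$ is positive then so is $w$, and if $w$ is positive then so is $x+h$.
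\end{proof}

\begin{lemma}\label{route}
Let $X\subseteq V$ and $\kappa\ge1$. Suppose that
\begin{equation}\label{expand}
\sum_v|f_v|\le\kappa\sum_{vv'\in E}|f_v+f_{v'}|\qquad\text{for all $f\in\{0,\pm1\}^V$ vanishing on $X$}.
\end{equation}
If $X=\emptyset$ or $\#_G(s)>0$, then $G$ has a $\kappa$-reduction with $t=t^0$ off $X$. On $X$ it satisfies $|t_v-t^0_v|\le C\kappa$, and $|t_v-t^0_v|\le C$ if all neighbors of $v$ lie in $X$. Here $C$ depends only on $\Delta$.
\end{lemma}

\begin{proof}
Integrating over level sets of $|f|$ extends \eqref{expand} to real $f$. By linear programming duality there is a real $u^0$ with $\|u^0\|_\infty\le\kappa q$ and $Bu^0=s-qt^0$ off $X$. We may take $u^0=0$ on edges inside $X$. All entries of $s-qt^0$ are even, so if $X=\emptyset$ we simply round $u^0$.

Otherwise take an integer $w$ with $Bw=s$, and put $y=(w-u^0)/q-w$. Off $X$, the entries of $By=t^0-s$ are even. Round $y$ to $y'$, and set $t=B(y'+w)$ and $u=w-q(y'+w)=u^0+q(y-y')$. The bounds follow from $t=(s-Bu)/q$.
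\end{proof}

\subsection{Most graphs can be lifted}

For constants $\beta,\gamma>0$, call a pairing \emph{spread} if every $f\in\{0,\pm1\}^V$ with more than $\beta n$ nonzero entries has $f_v+f_{v'}\ne0$ on at least $\gamma n$ edges $vv'$.

\begin{lemma}\label{spread}
For every $\beta>0$ and all small enough $\gamma$, a uniform weighted pairing of any model with $n$ large is spread with probability at least $1-e^{-\beta n/7}$.
\end{lemma}

\begin{proof}
Condition on the colors of all stubs, so that each color class is paired uniformly. Suppose $f$ witnesses failure. Label each stub by the value of $f$ at its vertex, but label it $0$ if its edge has $f_v+f_{v'}\ne0$. The two labels of every pair now sum to zero. The labeling is constant at each vertex outside a set $S$ of at most $2\gamma n$ vertices.

Let $p_j$ be the empirical distribution of labels in color $j$, and let $\mathcal H=\sum_jn_jH(p_j)$, where $H$ is entropy. At least $2\beta n$ labels are nonzero and $p_j(1)=p_j(-1)\le1/2$, so $\mathcal H\ge\beta n$. Because $N=o(n)$, there are $e^{o(n)}$ profiles $(p_j)$. By Stirling's formula, a fixed labeling is compatible with the pairing with probability $e^{-\mathcal H/2+o(n)}$.

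Fix $S$ and a profile. Score a labeling by the product over stubs of $p_j(i)^{1/3}$, where $j$ is the color of the stub and $i$ its label. A labeling with this profile has score $e^{-\mathcal H/3}$. Each vertex has at least three stubs, so by H\"older's inequality its three constant labelings have total score at most $1$. Thus there are at most $3^{\Delta|S|}e^{\mathcal H/3}$ labelings to consider. The failure probability is at most $\binom n{\le2\gamma n}3^{2\Delta\gamma n}e^{-\beta n/6+o(n)}$.
\end{proof}

We choose $\beta$ small in terms of $\mu$, as specified in the next proof. We then take $\gamma=1/\kappa$ as in Lemma~\ref{spread}, with $\kappa\ge10$ an integer, and put $h=\kappa+5$. The constant $J$ is chosen last.

\begin{definition}[Admissible and liftable graphs]
In case (i) of Theorem~\ref{main}, a simple pairing is \underline{admissible} if it has no bipartite component on at most $J$ vertices. In case (ii), it is admissible if it has no bipartite component. In both cases, it is \underline{liftable} if it has no bipartite component and has a $\kappa$-reduction in which $t$ differs from $t^0$ in at most $J$ coordinates.
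\end{definition}

\begin{lemma}\label{most}
Let $V$ consist of $n-o(n)$ vertices with even degree and strength sums, and put $I^+=I[t^0+hk]$. For large $J$, the normalized fine counts on $V$ satisfy the following.
\begin{itemize}
\item[(a)] Liftable pairings contribute at least $n^{-C_1}I^+$, where $C_1$ does not depend on $J$.
\item[(b)] Admissible pairings that are not liftable contribute at most $n^{-J/20}I^+$.
\end{itemize}
On an arbitrary subset of the vertices, admissible pairings contribute at most $C^n$.
\end{lemma}

\begin{proof}
Call a connected set of $p\le\beta n$ vertices \emph{isolated} if fewer than $\gamma p$ edges leave it. In a simple graph such a set has $p\ge4$ and spans at least $1.45p$ edges. Choose a maximal family of disjoint isolated sets that includes all components of size at most $\beta n$, and let $S$ be its union.

If $G$ is spread, then \eqref{expand} holds with $X=S$. Indeed, spreadness covers functions with large support. If the support is small and avoids $S$, then none of its connected pieces is isolated. Also, every bipartite component of a spread graph has size at most $\beta n$, and so belongs to the family.

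\emph{The cost of an isolated set.} We bound fine counts by applying Lemmas~\ref{route} and \ref{lift}, and then Lemma~\ref{subgraph} to the pairings induced on the members of the family. Consider a member of size $p$ that spans $e$ edges. There are $\binom np$ choices of its vertices and at most $C^pp^e$ choices of its pairs. There are at most $C^p\kappa^{\gamma p}\le(2C)^p$ choices of $t$ on it. Lemma~\ref{subgraph} gives a factor of at most $C^pn^{-e}N$, and $N\le n\le2^p(n/p)^{p/4}$.

A bipartite component gives a further factor $q$. This happens only in case (i) with $p>J$, and then $qN\le n^{\delta^2}\le2^p(n/p)^{p/4}$. Altogether a member of size $p$ contributes at most
\[
\omega_p=(C_0p/n)^{p/5},
\]
where $C_0\geq1$ is independent of $\beta,\gamma,J$. Fix $\beta$ with $C_0^2\beta\le2^{-10}$. Summing over $p\le\beta n$, we have $\sum_{p\ge4}\omega_p=O(n^{-4/5})$ and $\sum_{p>J}\omega_p\le n^{-J/5}$.

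\emph{Proof of (a).} Consider the model with strengths $t^0-hk$. By the count just made, a uniform weighted pairing is simple and has an isolated set with probability $o(1)$. By Lemmas~\ref{simple} and \ref{spread}, with probability at least $c$ it is simple and spread with $S=\emptyset$. Such a graph is liftable with $t=t^0$. By Lemma~\ref{lift}, the fine count is at least $cI[t^0-hk]$.

Shifting colors by $2h$ shows that $I[t^0-hk]$ is obtained from the expectation defining $I^+$ by setting $\psi_1,\dots,\psi_{2h}$ to zero. By Lemmas~\ref{conc} and \ref{pointwise}, with $\nu$-probability at least $1/2$ all $|\psi_j|\le C$ and all $|P_v|\ge c$. By \eqref{young}, each $P_v$ then changes by $O(h/N)$. Hence $I[t^0-hk]\ge\frac12e^{-Chn/N}I^+$, and $n/N\le4L\log n$.

\emph{Proof of (b).} A spread admissible graph with $|S|\le J$ and $\#_G(s)>0$ is liftable. Three classes of graphs remain.

First, let $G$ be spread with $|S|=m>J$. Put $m'=\min(m,\beta n)$ and $x=(n/m')^{1/10}$. Then $x^p\omega_p\le2^{-p}$ for $p\le m'$. These graphs contribute at most
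\[
I^+x^{-m}\exp\Big(\sum_{p\le m'}x^p\omega_p\Big)\le3I^+(m'/n)^{m/10}.
\]
The sum over $m>J$ is $O(n^{-J/10})I^+$.

Second, suppose $G$ is not spread, has at most $n/r$ components, and has $b$ bipartite components with $q^b\le e^{\beta n/100}$. Here $r$ is a large constant. Cut a spanning forest into at most $2n/r$ connected pieces of size at most $\Delta r$, and let $X$ contain one vertex of each piece. Then \eqref{expand} holds with $\Delta r$ in place of $\kappa$. For large $r$, the resulting $t$ has at most $\binom n{\le2n/r}(Cr)^{2n/r}\le e^{\beta n/100}$ possible values. Each has $Z[t+(\Delta r+5)k]\le e^{\beta n/100}I^+$ by Lemma~\ref{conc}. By Lemmas~\ref{lift} and \ref{spread}, this class contributes at most $e^{-\beta n/10}I^+$.

Third, suppose $G$ has more than $n/r$ components, or $q^b>e^{\beta n/100}$. Take $X=V$, which leaves $C^n$ choices of $t$. Apply the last statement of Lemma~\ref{subgraph} to the components of size at most $\beta n$. There are at most $1/\beta$ other components, and any factors $q$ that they contribute are polynomial in $n$. Graphs with more than $n/r$ components contribute at most $C^nO(n^{-4/5})^{n/r-1/\beta}$. If $q^b>e^{\beta n/100}$, then we are in case (i) and $b>\beta n/(100\delta^2\log n)$. These graphs contribute at most $C^ne^{-J\beta n/(500\delta^2)}$. Here $C$ is independent of $J$, and $I^+\ge c^n$. So both terms are at most $e^{-n}I^+$ for large $J$.

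The last calculation does not use closeness. Without the restrictions on the components, it gives the final claim.
\end{proof}

\subsection{The sampler}

\begin{proof}[Proof of Theorem~\ref{main}]
In case (ii) we use no blocks. In case (i), for $|U|\le J$, let $z_U$ be the normalized fine count of simple connected bipartite pairings on $U$. It can be computed by enumeration, since $R$ is polynomial in $n$. Such a graph has $p\ge2\delta$ vertices, $e\ge\delta p/2$ edges and at most $R^{e-p+1}$ weightings. Its normalizing factor is $n^e(qN)^{e-p}\ge n^eR^{e-p}$. Hence
\[
\sum_{U\ni v}z_U\le C_J\sum_{p=2\delta}^JRn^{p-1-\delta p/2}=O\big(Rn^{-(\delta-1)^2}\big)\le n^{-\varepsilon/2}.
\]
This is the only step that needs the exponent $(\delta-1)^2$.

Every fine configuration in the target space splits uniquely into a family $\cU$ of weighted blocks and an admissible remainder. By \eqref{few} and Lemma~\ref{most}, families with more than $n/\sqrt{\log n}$ blocks are negligible. For large $J$, the same lemma shows that the remainder is liftable in all but a fraction $n^{-A-1}$ of configurations.

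Call $t$ a \emph{candidate} if it has even sum and differs from $t^0$ in at most $J$ coordinates, each by at most $\Delta(\kappa+2)+1$. There are $O(n^J)$ candidates. For a given graph and candidate, finding $u$ is a capacitated $b$-matching problem, solvable in polynomial time \cite{schrijver}. So a deterministic rule can test each graph for a $\kappa$-reduction with candidate $t$, and select a canonical one. Let $Y_t$ be the quantity $Y$ for strengths $t+hk$, using only blocks on which $t=t^0$.

Run Algorithm~\ref{alg}. Suppose first that its subroutines are exact. By the bijection \eqref{liftmap}, one round produces each fine configuration with liftable remainder in exactly one way. It does so with probability
\[
\Big(\sum_tY_t\Big)^{-1}\prod_v\big(n^{k_v/2}(qN)^{k_v/2-1}\big)^{-1},
\]
which is the same for all of them.

When $\cU$ covers $o(n)$ vertices, Lemma~\ref{subgraph} applied to single vertices gives $Z[t+hk]\le C^JI^+$ on $V\setminus\cU$. With Lemma~\ref{most}(a) and \eqref{few}, a round therefore succeeds with probability at least $n^{-J-C_1-1}$. Only now do we choose the accuracy exponent in Lemmas~\ref{field} and \ref{recover}, much larger than $A+J+C_1$. The output then has the required distribution. The success frequency, together with the estimates of $Y_t$, gives the count.
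\end{proof}

\begin{algorithm}[h]
\caption{one round of the degree and strength sampler}\label{alg}
\begin{algorithmic}
\STATE choose a candidate $t$ with probability proportional to $Y_t$
\STATE draw $\cU$, and a uniform weighted pairing $(G,x)$ of $V\setminus\cU$ with strengths $t+hk$
\STATE reject unless $G$ is liftable and its canonical reduction is $(t|_{V\setminus\cU},u)$ for some $u$
\STATE draw $z$ uniformly from $\mathcal L/q\mathcal L$, and set $w\leftarrow u+q(x-h)+\rho(z)$
\STATE reject unless every entry of $w$ is positive
\STATE give each block a uniform simple connected bipartite pairing with fine weights
\STATE output these together with $(G,w)$, forgetting stub labels
\end{algorithmic}
\end{algorithm}

\section{Shattering and hardness}\label{s:hard}

A bipartite component whose two sides have equal total strength has one redundant equation. It therefore has about $R$ times as many weightings as a comparable non-bipartite component. Above the threshold this factor dominates, and a uniform sample nearly solves a packing problem.

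\subsection{A numerical packing problem}

Call a nonempty set of integer-valued items \emph{balanced} if some choice of signs makes their sum zero.

\begin{lemma}\label{packing}
For some constant $\theta>0$, given $m=4a$ integer items of absolute value $m^{O(1)}$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[Yes:] The items split into quadruples, in each of which one item is the sum of the other three.
\item[No:] Every family of disjoint balanced sets has at most $(1-\theta)a$ members.
\end{itemize}
\end{lemma}

\begin{proof}
Consider three-dimensional matching with three parts of size $p$ and at most three triples through each element. Petrank \cite{petrank} proved that, for some $\theta_0>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has size at most $(1-\theta_0)p$. We may assume that each element lies in a triple. We use a signed variant of the Garey--Johnson reduction to 4-Partition \cite{gj}.

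Call the triples and elements \emph{nodes}. There are $a\le6p$ of them. We first define items as integer combinations of formal generators. Let $g_0$ be a common generator, and put $d_x=1,1,-2$ for elements $x$ of the three parts respectively.
\begin{itemize}
\item Each incidence of an element $x$ with a triple has its own generator $g$, a \emph{plain} item $g$, and a \emph{shifted} item $g+d_xg_0$.
\item An element in $j$ triples has $3-j$ further generators, each of which is an item.
\item Each node has an \emph{anchor} item, equal to the sum of its three generators. For an element $x$ in $j$ triples, we add $(j-1)d_xg_0$ to the anchor.
\end{itemize}
There are $4a$ items. Given a perfect matching, the anchor of a chosen triple takes its three shifted items, and the anchor of any other triple takes its three plain items. Each element takes what remains at its generators. This gives the Yes case.

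Now consider a balanced set of at most four items. If it has no anchor, it must contain both items of two incidences. The incidence graph is simple and bipartite, so $1,2,3,4$ anchors leave at least $3,4,5,4$ generators, respectively, that occur in exactly one of them. Each such generator needs another item. So a set with an anchor consists of one anchor and three items that sum to it. Call such a set \emph{proper}. At a triple, a proper set is all plain or all shifted. At an element, it uses exactly one plain item. In particular, every balanced set has at least four items.

Suppose there are more than $(1-\theta)a$ disjoint balanced sets. Fewer than $4\theta a$ of them have five or more items. So the sets of size four cover all but $20\theta a$ items, and all but $20\theta a$ nodes have proper sets. Choose each triple whose set is proper and shifted, and whose three elements have proper sets. The chosen triples are disjoint, since a proper set at an element leaves only one of its shifted items. An element is covered if every node within distance two of it has a proper set. So at most $140\theta a$ elements are uncovered. For $\theta=\theta_0/300$, the matching has size greater than $(1-\theta_0)p$.

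Finally, assign integers to the generators greedily, so that no nonzero integer combination whose coefficients have absolute sum at most $28$ vanishes. Each step excludes only polynomially many values. This creates no new balanced set of size at most four, which is all that the argument used.
\end{proof}

\subsection{Counting components}

\begin{proof}[Proof of Theorem~\ref{hard}]
Take items $\alpha_1,\dots,\alpha_m$ from Lemma~\ref{packing}. Let $n=2\delta r$ be polynomial in $m$, with $n\ge m^{9/\theta}$ and $n\ge\max|\alpha_i|$. Give $m$ vertices the strengths $R_0+\alpha_i$, and give the other, \emph{blank}, vertices strength $R_0$. In the Yes case the strength sum is even, so the instance is tame. The two sides of a regular bipartite component have equal size. So the items in such a component, if there are any, form a balanced set.

In this proof, divide counts of weighted graphs on $p$ vertices by $R_0^{(\delta/2-1)p}$. A given connected graph then counts at most $C^p$, or $C^pR_0$ if it is bipartite. A given $K_{\delta,\delta}$ with equal side sums counts at least $cR_0$: choose a $(\delta-1)\times(\delta-1)$ array of weights near $R_0/\delta$ and solve for the rest. Let $(2\delta)!\,y$ be the total count of copies of $K_{\delta,\delta}$ on $2\delta$ given blanks. Then $y=\Theta(R_0)$. Put $x=(r/y)^{1/(2\delta)}$, so that
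\[
xn^{\delta/2-1}=O(n^{-\varepsilon/(2\delta)}).
\]

Consider graphs with exactly $r-i$ blank components isomorphic to $K_{\delta,\delta}$. The rest of such a graph contains all items and $2\delta i-m$ blanks. Let $b_i$ be the count of possibilities for the rest on a given vertex set, divided by $(2\delta i-m)!$. After removing the common factor $(n-m)!\,y^r/r!$, these graphs have total mass
\begin{equation}\label{mass}
\frac{r!}{(r-i)!}\,y^{-i}b_i\le x^{2\delta i}b_i.
\end{equation}
In the Yes case, put each quadruple in its own $K_{\delta,\delta}$, with one item on one side and three on the other. This gives $b_a\ge(cR_0)^a$, so the total mass is at least $(cn)^a$.

The right side of \eqref{mass} factors over components by the exponential formula. There are at most $(\delta p)^{\delta p/2}$ regular graphs of degree $\delta$ on $p$ vertices. So a component on $p$ vertices with $\ell$ given items contributes at most
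\[
\frac{x^pC^pp^{\delta p/2}}{(p-\ell)!}\le\ell!\,\big(C'xp^{\delta/2-1}\big)^p,
\]
times $R_0$ if it is bipartite. These bounds decrease geometrically over $p\le n$. Summed over $p$, they give $\ell!\,o(1)$ for non-bipartite components and $\ell!\,O(R_0x^{2\delta})=\ell!\,O(n)$ for bipartite ones. A blank bipartite component other than $K_{\delta,\delta}$ has $p\ge2\delta+2$. Such components contribute $O(nx^2)$, which is $o(1)$ because $\delta\ge3$.

With no items, the term $i=0$ has mass $1$, and all other terms together have mass $e^{o(1)}-1$. This proves (i).

With items, there are at most $m^m$ partitions of the items into components, and the product of the factors $\ell!$ is at most $m^m$. So graphs in which at most $(1-\theta)a$ bipartite components contain items have mass at most
\[
2m^{2m}(Cn)^{(1-\theta)a}=o\big((cn)^a\big).
\]
In the Yes case, a sampler within distance $1/2$ of uniform therefore exhibits more than $(1-\theta)a$ disjoint balanced sets with probability at least $1/2-o(1)$. In the No case no such family exists. The outcome can be checked in polynomial time, so such a sampler implies $\mathrm{NP}=\mathrm{RP}$.
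\end{proof}

\section{Conclusions}

For tame instances, degrees and strengths can both be held fixed while edges and weights are sampled almost uniformly in polynomial time, provided that $R\le n^{(\delta-1)^2-\varepsilon}$. The exponent cannot be raised unless $\mathrm{NP}=\mathrm{RP}$. Within this class, bipartite components are the only obstruction, since excluding them restores tractability at all higher resolutions. When weights are recorded to many digits, the treatment of these components should therefore be part of the specification of the null model.

Our results do not cover vertices of degree one or two, heavy-tailed degrees, or strengths on widely different scales. It also remains open whether a simple swap-based Markov chain mixes rapidly in the range where we have shown sampling to be possible.

\begin{thebibliography}{99}
\small
\bibitem{ak} D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions. \emph{STOC}, 1991.
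\bibitem{blsy} A.~Barvinok, Z.~Luria, A.~Samorodnitsky and A.~Yong. An approximation algorithm for counting contingency tables. \emph{Random Structures Algorithms} 37, 2010.
\bibitem{blr} M.~Blum, M.~Luby and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.} 47, 1993.
\bibitem{bd} R.~Bubley and M.~Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. \emph{FOCS}, 1997.
\bibitem{dkm} M.~Dyer, R.~Kannan and J.~Mount. Sampling contingency tables. \emph{Random Structures Algorithms} 10, 1997.
\bibitem{flnu} B.~K.~Fosdick, D.~B.~Larremore, J.~Nishimura and J.~Ugander. Configuring random graph models with fixed degree sequences. \emph{SIAM Review} 60, 2018. arXiv:1608.00607.
\bibitem{fqw} W.~Fu, Q.~Qin and G.~Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636, 2026.
\bibitem{gj} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
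\bibitem{gm} G.~Glaviano and S.~Miccich\`e. A microcanonical approach to statistical validation of weighted networks. arXiv:2612.34635, 2026.
\bibitem{klr} F.~Koehler, H.~Lee and A.~Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. \emph{COLT}, 2022.
\bibitem{kp} R.~Koteck\'y and D.~Preiss. Cluster expansion for abstract polymer models. \emph{Comm. Math. Phys.} 103, 1986.
\bibitem{lv} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}, 2006.
\bibitem{ecm} R.~Mastrandrea, T.~Squartini, G.~Fagiolo and D.~Garlaschelli. Enhanced reconstruction of weighted networks from strengths and degrees. \emph{New J. Phys.} 16, 2014.
\bibitem{oai1} OpenAI. Polynomial mixing of the switch chain for every graphical degree sequence. Preprint, github.com/openai/math, 2026.
\bibitem{oai2} OpenAI. Exact uniform sampling of contingency tables with arbitrary margins. Preprint, github.com/openai/math, 2026.
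\bibitem{petrank} E.~Petrank. The hardness of approximation: gap location. \emph{Comput. Complexity} 4:133--157, 1994.
\bibitem{schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{sg} J.~Scott and A.~Gandy. Approximate conditional sampling for pattern detection in weighted networks. arXiv:2109.09104, 2021.
\bibitem{voitalov} I.~Voitalov, P.~van der Hoorn, M.~Kitsak, F.~Papadopoulos and D.~Krioukov. Weighted hypersoft configuration model. arXiv:2007.00124, 2020.
\bibitem{west} WEST: an ergodic algorithm for randomizing weighted networks with fixed strength sequences. arXiv:2612.28924, 2026.
\end{thebibliography}

\end{document}
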